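# When can Bayes be put to sleep? A dichotomy for Boolean constraints on wake sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian prediction over composite models is often intractable. The specialist method gets around this by cutting each composite model into pieces, each awake on some set of tasks. It still needs a prior on wake sets under which the posterior can be computed. We ask which prior knowledge about wake sets an efficient predictor can use at all.

We answer this for priors specified by weighted, jointly satisfiable Boolean constraints from a fixed finite set of types. Suppose the types can be written with two-literal clauses, or with unit clauses, implications and clauses of one sign. Then the $K$ tasks can be ordered, in randomized polynomial time, so that a two-state Markov chain matches the code length $\ell$ of every wake set up to $O(\ln^2K)(1+\ell)$. The resulting predictor takes $O(M\ln K)$ operations per round for $M$ models, although inference under the original prior can be NP-hard even to approximate. For every other set of types, no polynomial-time predictor guarantees regret $K^{1-\varepsilon}\mathrm{poly}(\ell)$ against all specialists, assuming local pseudorandom generators with polynomial stretch.

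## 1 Introduction

We study sequential prediction under log loss with $M$ models and $K$ tasks. Each round belongs to one task, and the tasks arrive in any order. A *composite model* selects $N$ of the models and divides the tasks among them. When each time step is its own task, this is the problem of tracking a small pool of experts [BW02].

Koolen, Adamskiy and Warmuth [KAW12] compete with composite models by running Bayes on *specialists* $(S,m)$. Such a specialist follows model $m$ on the tasks in its *wake set* $S$ and abstains elsewhere. With prior $\pi$ on wake sets, the regret is at most

$$N\ln\frac MN+\sum_{n=1}^N-\ln\pi(S_n).\tag{1}$$

Their priors are product, Markov and renewal distributions, chosen so that the posterior has a short description. They propose developing the method into a general tool for efficient adaptive prediction. We determine how far it can go for a standard way of stating prior knowledge.

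That way is by constraints. A model that is responsible for task $u$ should also take task $v$. Two other tasks conflict. A model should not take all of a certain group. Each constraint has a weight, possibly infinite, and the prior decays exponentially in the violated weight. Such priors rarely have tractable posteriors. With implications alone, approximating the normalizing constant is as hard as approximately counting independent sets in bipartite graphs [DGJ10], for which no polynomial-time algorithm is known (see [LY26] for a subexponential one). With hard conflicts alone, the code length $-\ln\pi(S)$ is within a factor $O(\ln K)$ of the independence number of a graph. It is therefore NP-hard to estimate within $K^{1-\varepsilon}$ [Zuc07].

A predictor may attain a bound without being able to compute it. For jointly satisfiable constraints, we show that there are just two cases.

- For three families of constraint types, which we call *tame*, specialists attain (1) with a factor $O(\ln^2K)$ on the code lengths and no loss in the term $N\ln(M/N)$. A Markov chain prior suffices once the tasks are suitably ordered (Theorems 2 and 3).
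- For all other types, even hard constraints are essentially useless to a polynomial-time predictor that must compete with every specialist. This holds under a standard cryptographic assumption (Theorem 6).

So within this setting, whenever any efficient method comes polynomially close to the Bayesian guarantee, specialists with a Markov prior come polylogarithmically close. The boundary differs from the familiar ones. Horn constraints are easy to satisfy, and the solutions of parity constraints are even easy to count, yet both are hard for prediction.

The closest earlier algorithms come from online graph labeling. They treat soft *equality* constraints by drawing a random spanning tree and flattening it into a path [HLP08, CGVZ13], on which Herbster and Robinson [HR19] run specialists. Constraints along one or several given chains are treated in [LPS09, HPT20]. We keep the flattening step, but effective resistances do not account for implications or conflicts, so the tree has to be found differently. For hard two-literal clauses, the existence of a good order can be deduced from Lomonosov's bound on cross-free families (see [KPT19]) and spanning paths of low crossing number [CW89]. That route does not cover soft constraints, and it optimizes over all solutions. Our construction uses only linear lower bounds on the code length, which we obtain from the entropy of random subsets of a wake set.

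## 2 Bayes, specialists and constraints

Let $V=\{1,\dots,K\}$ with $K\ge2$. In round $t$ the learner sees a task $\kappa_t\in V$ and the predictions $P(\cdot|y_{<t},m)$ of the models, which are positive on a finite alphabet. It issues a distribution $\mathrm{Pred}_t$ and then sees $y_t$. Its regret against the specialist $(S,m)$ is

$$\mathcal R(S,m):=\sum_{t:\,\kappa_t\in S}\ln\frac{P(y_t|y_{<t},m)}{\mathrm{Pred}_t(y_t)}.$$

If $S_1,\dots,S_N$ partition the tasks, then $\sum_n\mathcal R(S_n,m_n)$ is the regret against the corresponding composite model.

Bayes with prior $q$ on wake sets gives $(S,m)$ the weight $q(S)e^{\mathcal R(S,m)}/M$, using the regret so far. It predicts with the weighted average of the awake specialists. A round leaves the total awake weight unchanged, so the weights always sum to one. Any $N$ of them thus have product at most $N^{-N}$, which gives the following.

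**Theorem 1** ([FSSW97, KAW12]). *On every sequence, and for any $N$ distinct specialists, Bayes with prior $q$ satisfies*
$$\sum_{n=1}^N\mathcal R(S_n,m_n)\le N\ln\frac MN+\sum_{n=1}^N-\ln q(S_n).$$

**Constraint priors.** Identify $S$ with its indicator vector, and fix a finite set $\Gamma$ of Boolean relations. A *constraint* is either a relation of $\Gamma$ applied to a tuple of tasks (repetitions allowed), or a *pin*, which prescribes the value of one task. Each constraint has a positive rational or infinite weight. Those of infinite weight are *hard*. Let $f(S)$ be the total weight of the constraints that $S$ violates, and put

$$Z:=\sum_Se^{-f(S)},\qquad \pi(S):=e^{-f(S)}/Z,\qquad \ell(S):=-\ln\pi(S).$$

We call $\pi$ a *$\Gamma$-prior* if some set violates no constraint. Then $Z\ge1$, and so $f\le\ell$. The learner is given the weighted list of constraints. Some tasks may never occur in the data.

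We call $\Gamma$ *tame* if at least one of the following holds.

- **(T1)** Every relation is a conjunction of clauses with at most two literals.
- **(T2)** Every relation is a conjunction of pins, implications $u\to v$, and negative clauses $\neg v_1\vee\dots\vee\neg v_k$.
- **(T3)** Every relation is a conjunction of pins, implications, and positive clauses $v_1\vee\dots\vee v_k$.

Implications and pins already express every ferromagnetic Ising prior, with arbitrary external fields. Its energy is a cut capacity up to a constant, and subtracting a maximum flow leaves weighted implications and pins that a minimum cut satisfies.

## 3 Tame constraints

For an order of the tasks, let $\mathrm{alt}(S)$ count the consecutive pairs with exactly one member in $S$. Our main technical result finds one order that serves all wake sets at once.

**Theorem 2.** *For every tame $\Gamma$ there are a constant $C_\Gamma$ and a randomized polynomial-time algorithm with the following property. Given a $\Gamma$-prior, it outputs an order such that, with probability at least $0.99$,*
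$$\mathrm{alt}(S)\le C_\Gamma\,(1+\ell(S))\ln K\qquad\text{for all }S\subseteq V.$$

We first derive the predictor. Sections 3.1–3.3 then prove the theorem.

**Construction.** Number the tasks in this order. Let $q$ be the Markov chain that starts awake or asleep with equal probability and changes state with probability $1/K$. Write $\Theta$ for its transition matrix, with the sleeping state first. Since $(1-1/K)^{K-1}\ge1/e$,

$$-\ln q(S)\le2+\mathrm{alt}(S)\ln K.\tag{2}$$

---

**Algorithm 1** Bayes with a Markov prior along the order of Theorem 2

Set $\rho_v(m):=1$ for every task $v$ and model $m$.

**For** $t=1,2,\dots$

1. Receive $\kappa=\kappa_t$ and the model predictions.
2. For each $m$ compute $b(m):=(\frac12,\frac12)\,E_1\Theta E_2\cdots\Theta E_K\,(1,1)^\top$. Here $E_\kappa=\mathrm{diag}(0,\rho_\kappa(m))$, and $E_v=\mathrm{diag}(1,\rho_v(m))$ for $v\ne\kappa$.
3. Predict $\mathrm{Pred}_t(\cdot):=\sum_mb(m)P(\cdot|y_{<t},m)\big/\sum_mb(m)$.
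4. Observe $y_t$ and multiply each $\rho_\kappa(m)$ by $P(y_t|y_{<t},m)/\mathrm{Pred}_t(y_t)$.

---

**Theorem 3.** *Let $\Gamma$ be tame and let $\pi$ be a $\Gamma$-prior. After polynomial-time preprocessing, Algorithm 1 stores $O(KM)$ numbers and uses $O(M\ln K)$ arithmetic operations per round. With probability at least $0.99$ over the preprocessing, on all sequences and for any $N$ distinct specialists,*
$$\sum_{n=1}^N\mathcal R(S_n,m_n)\le N\ln\frac MN+2N+C_\Gamma\ln^2K\sum_{n=1}^N\bigl(1-\ln\pi(S_n)\bigr).$$

*Proof.* We have $e^{\mathcal R(S,m)}=\prod_{v\in S}\rho_v(m)$, so expanding the matrix product gives $b(m)=\sum_{S\ni\kappa}q(S)e^{\mathcal R(S,m)}$. Algorithm 1 is therefore Bayes with prior $q$. The bound follows from Theorems 1 and 2 and (2). For each model, keep the partial matrix products in a balanced binary tree. Replacing one factor changes $O(\ln K)$ of them. ∎

For hard constraints the bound is nearly optimal on every instance, even among inefficient predictors. Suppose there are $Z\ge2$ solutions, each with $\ell=\ln Z$. By Sauer's lemma they shatter some $d\ge\ln Z/\ln(K+1)$ tasks. Present these tasks once each, with two models that give probability $3/4$ to outcome $0$ and to outcome $1$ respectively. Always choose an outcome to which the learner gives probability at most $1/2$. Two specialists then have total regret at least $d\ln(3/2)$. So for $M=2$, Algorithm 1 is within $O(\ln^3K)$ of the best worst-case regret.

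### 3.1 A normal form

First replace every weight $w$ by $\min(w,K)$. This does not increase $f$, and it changes $f(S)$ only if the new value is at least $K$. Hence $Z$ grows by at most $2^Ke^{-K}\le Z$, and $\ell$ grows by at most $\ln2$. It suffices to prove Theorem 2 for the new prior.

Next negate the variables in a set $F$. In case (T1), $F$ is a solution, found by a 2-SAT algorithm. In case (T2), $F=\emptyset$, and in case (T3), $F=V$. Given an order for the negated instance, move the tasks of $F$ to the front and otherwise keep their relative positions. Then $S$ has at most $2\,\mathrm{alt}(S\triangle F)+1$ alternations in the new order. So it suffices to treat the negated instance.

Put $V^+:=V\cup\{\bot,\top\}$ and $S^+:=S\cup\{\top\}$, and write a positive pin on $v$ as $\top\to v$. Every clause is now either negative or an *arc* $u\to v$. In case (T1) this is because the empty set now satisfies it. Each constraint has at most $c$ clauses, where $c\ge1$ depends only on $\Gamma$.

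Let $w_{uv}$ be the total weight of the constraints that contain the arc $u\to v$. We use only two facts about $\ell$. The first is

$$\sum_{u\in S^+,\;v\notin S^+}w_{uv}\le cf(S)\le c\,\ell(S).\tag{3}$$

The second is that, for every $Y\subseteq V^+$ containing $\top$,

$$\ell(S\cap Y)\le\ell(S)+\sum_{u\in S^+}\sum_vw_{uv}\,\mathbf 1[u\in Y,\ v\notin Y].\tag{4}$$

To see this, take a constraint satisfied by $S$ and violated by $S\cap Y$. Shrinking a set cannot violate a negative clause, so some arc $u\to v$ of the constraint is violated. Then $u\in S^+\cap Y$. Since $S$ satisfies the arc, $v\in S$, and therefore $v\notin Y$.

### 3.2 A tree for one fractional wake set

Let $Q$ be the polytope of points $p=(x,e)$, indexed by the elements and the ordered pairs of $V^+$, that satisfy

$$x_\bot=0,\quad x_\top=1,\quad 0\le e_{uv}\le\min(x_u,1-x_v),\quad e_{uv}-e_{vu}=x_u-x_v.$$

A wake set gives the point $p_S\in Q$ with $x_u=\mathbf 1[u\in S^+]$ and $e_{uv}=\mathbf 1[u\in S^+,v\notin S^+]$.

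Define lengths $d_p(u,v):=e_{uv}+e_{vu}$. They need not form a metric. The constraints of $Q$ imply $d_p(v,\bot)=x_v$ and $d_p(v,\top)=1-x_v$. For a spanning tree $\tau$ of the complete graph on $V^+$, write $d_p(\tau)$ for its length. At $p=p_S$ this is the number of tree edges that leave $S^+$.

Let $L:=\ln(4K)$.

**Lemma 4.** *Given $p\in Q$, one can compute in polynomial time a spanning tree $\tau$ and an affine function $A$, with polynomially bounded coefficients, such that*
$$d_p(\tau)\le A(p)\qquad\text{and}\qquad A(p_S)\le3+90c(1+L)\,\ell(S)\quad\text{for all }S\subseteq V.$$

*Proof.* Write $d=d_p$ and let $\tau$ be a minimum spanning tree for $d$. We will show that if $\tau$ is long, then there is room to perturb $x$ randomly. Thresholding the perturbed vector produces many cheap subsets of a wake set, and these force its code length up.

*Clusters.* For $j=1,\dots,J:=\lceil\log_2K\rceil$, join $u$ and $v$ whenever $d(u,v)\le2^{-j}$. Call the connected components the *level-$j$ clusters*. A cluster is *free* if it contains neither $\bot$ nor $\top$. Let $n_j$ be the number of free level-$j$ clusters.

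Let $r_v$ be the largest $2^{-j}$ such that $v$ is the least-numbered task of a free level-$j$ cluster, and let $r_v=0$ if there is no such $j$. Summing geometric series gives $\sum_j2^{-j}n_j\le2\sum_vr_v$. Since free clusters avoid $\bot$, we also have $x_v>r_v>1/(2K)$ whenever $r_v>0$.

Let $n(s)$ be the number of components formed by the edges of length at most $s$. Then $n(1)=1$, and Kruskal's algorithm gives

$$d(\tau)=\int_0^1(n(s)-1)\,ds\le2^{-J}(K+1)+\sum_j2^{-j}(n_j+1)\le3+2\sum_vr_v.\tag{5}$$

*Perturbation.* At each level, give every free cluster an independent uniform sign, and give the other clusters the value $0$. Let $\epsilon_j(v)$ be the value of the level-$j$ cluster of $v$, and put

$$z_v:=x_v+\frac18\sum_{j=1}^J2^{-j}\epsilon_j(v).$$

Two points can lie in different level-$j$ clusters only if $2^{-j}<d(u,v)$. Hence $|(z_u-x_u)-(z_v-x_v)|\le d(u,v)/2$. We have $z_\bot=0$ and $z_\top=1$, so for every choice of signs,

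$$\frac{x_v}2\le z_v\le\min\Bigl(\frac{3x_v}2,1\Bigr),\qquad z_u-z_v\le e_{uv}-e_{vu}+\frac{d(u,v)}2\le2e_{uv}.\tag{6}$$

Fix $S\subseteq V$. For $\theta\in[\frac1{4K},1]$ consider the random set $W_\theta:=\{v\in S:z_v\ge\theta\}$. Entropy is at most expected code length, so (4) yields

$$H(W_\theta)\le\mathbb E\,\ell(W_\theta)\le\ell(S)+\sum_{u\in S^+}\sum_vw_{uv}\Pr(z_v<\theta\le z_u).\tag{7}$$

We integrate (7) over $[\frac1{4K},1]$ against $d\theta/\theta$. This measure has total mass $L$.

*The left side.* Reveal the memberships in $W_\theta$ in order of task number. If $r_v>0$, the sign of the cluster that defines $r_v$ affects no earlier task. Given all the other signs, $z_v$ is uniform on two values $z_v^-$ and $z_v^+=z_v^-+r_v/4$. By the chain rule, and because conditioning reduces entropy,

$$H(W_\theta)\ge\ln2\sum_{v\in S:\,r_v>0}\Pr(z_v^-<\theta\le z_v^+).$$

By (6), both values lie in the range of integration and are at most $3x_v/2$. So each such $v$ contributes at least $\ln2\cdot r_v/(6x_v)\ge r_v/(9x_v)$ to the integral.

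*The right side.* For $s\in[0,\infty]$ we have $\min(L,s)\le(1+L)(1-e^{-s})$, which follows from $e^{-s}\le1/(1+s)$. If $z_u>z_v$, then $x_u>0$, and (6) gives

$$\int\mathbf 1[z_v<\theta\le z_u]\frac{d\theta}\theta\le\min\Bigl(L,\ln\frac{z_u}{z_v}\Bigr)\le(1+L)\frac{z_u-z_v}{z_u}\le4(1+L)\frac{e_{uv}}{x_u}.$$

If $z_u\le z_v$, the integral is zero.

*The affine function.* Set $a_u:=0$ if $x_u=0$, in which case $r_u$ and all $e_{uv}$ vanish. Otherwise set

$$a_u:=\frac{r_u}{9x_u}-4(1+L)\sum_vw_{uv}\frac{e_{uv}}{x_u}.$$

These numbers do not depend on $S$, and the integrated form of (7) says that

$$\sum_{u\in S^+}a_u\le L\,\ell(S)\qquad\text{for every }S.\tag{8}$$

For $p'=(x',e')$ define

$$A(p'):=3+18\sum_ua_ux'_u+72(1+L)\sum_{u,v}w_{uv}e'_{uv}.$$

At $p'=p$ the terms containing $w$ cancel. This leaves $3+2\sum_vr_v$, which is at least $d(\tau)$ by (5). At $p'=p_S$, the claimed bound follows from (8) and (3). The coefficients are polynomially bounded because $r_u\le x_u$, $e_{uv}\le x_u$, and every constraint has weight at most $K$. ∎

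### 3.3 A tree for all wake sets

*Proof of Theorem 2.* Run online projected gradient ascent [Zin03] on $Q$. When it plays $p_i$, apply Lemma 4 to obtain $\tau_i$ and $A_i$, and return the affine payoff

$$G_i(p):=d_p(\tau_i)-A_i(p).$$

By the lemma, $G_i(p_i)\le0$. After $I$ steps the regret of gradient ascent is $O(DG\sqrt I)$, where $D$ is the diameter of $Q$ and $G$ bounds the norms of the gradients. Both are polynomial. So for some polynomial $I$ we have $\frac1I\sum_iG_i(p)\le1$ throughout $Q$. Each projection is a convex quadratic program, and polynomially many bits of precision suffice. Evaluating at $p_S$ gives

$$\frac1I\sum_{i=1}^Id_{p_S}(\tau_i)\le B(S):=4+90c(1+L)\,\ell(S)\qquad\text{for all }S.\tag{9}$$

We now merge the trees into one. This follows the thin-tree rounding of [AGM+10], with the normalization of $\pi$ in place of cut counting. Let $\lambda_g$ be the fraction of the trees $\tau_i$ that contain the edge $g$. Swap rounding [CVZ10] produces, in polynomial time, a random spanning tree $\t au$ with

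$$\Pr(E\subseteq\tau)\le\prod_{g\in E}\lambda_g\qquad\text{for every edge set }E.$$

Expand $\prod_g\bigl(1+(\exp(1)-1)\mathbf 1[g\in\tau]\bigr)$, where $g$ ranges over the edges leaving $S^+$. With (9), this gives $\mathbb E\exp(d_{p_S}(\tau))\le\exp(2B(S))$. Therefore

$$\mathbb E\sum_S\pi(S)\exp\bigl(d_{p_S}(\tau)-2B(S)\bigr)\le1.$$

By Markov's inequality the sum is at most $100$ with probability at least $0.99$. In that event,

$$d_{p_S}(\tau)\le2B(S)+\ell(S)+\ln100\qquad\text{for all }S.$$

Finally, list the tasks in depth-first order, as in [HLP08]. This list is a subsequence of a walk that uses each tree edge twice, so $\mathrm{alt}(S)\le2d_{p_S}(\tau)$. Undoing the changes of Section 3.1 costs a constant factor. ∎

Once the instance is in normal form, the algorithm reads only the arcs. It never examines the negative clauses, which are the ones that make inference NP-hard. Their effect on the code length enters only through (8), which holds whatever they are.

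## 4 All other constraints

We now show that no other constraint types can be exploited in this way. The first step is algebraic. An operation $g:\{0,1\}^r\to\{0,1\}$ is a *polymorphism* if, applied coordinatewise, it preserves every relation of $\Gamma$ and both pins.

Post's classification [Pos41] gives two possibilities. In the first, the polymorphisms include majority, $x\wedge(y\vee z)$ or $x\vee(y\wedge z)$. These imply (T1), (T2) and (T3) respectively [CKZ08]. In the second, the polymorphisms are exactly one of four families: the projections, the nonempty conjunctions, the nonempty disjunctions, or the parities of an odd number of arguments.

**Lemma 5.** *If $\Gamma$ is not tame, then for some $\circ\in\{\wedge,\vee,\oplus\}$ there is a fixed system of hard constraints with two input variables and one output variable that behaves as follows. Every assignment $(\alpha,\beta)$ to the inputs extends to exactly one solution, and its output is $\alpha\circ\beta$.*

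*Proof.* We use the standard indicator construction (see [JCG97]). Introduce a variable $g(z)$ for each $z\in\{0,1\}^r$. The requirement that $g$ be a polymorphism is a finite system of $\Gamma$-constraints and pins.

- *Projections.* Take $r=4$, inputs $g(0011)$ and $g(0101)$, and output $g(0001)$. The four solutions list the truth table of $\wedge$.
- *Conjunctions.* Take $r=3$ and pin $g(011)=0$. The solutions are $z_1$, $z_1z_2$, $z_1z_3$ and $z_1z_2z_3$. Inputs $g(101),g(110)$ and output $g(100)$ give $\wedge$.
- *Disjunctions.* Exchanging $0$ and $1$ in the previous case gives $\vee$.
- *Parities.* Take $r=3$. The solutions are $z_1$, $z_2$, $z_3$ and $z_1\oplus z_2\oplus z_3$. Inputs $g(010),g(001)$ and output $g(011)$ give $\oplus$. ∎

Our hardness assumption is the following.

**Assumption (local generators).** For every integer $s\ge2$ there are a constant $k$ and maps $G_n:\{0,1\}^n\to\{0,1\}^{n^s}$, with each output bit depending on $k$ input bits, such that every family of polynomial-size circuits distinguishes $G_n(x)$, for uniform $x$, from a uniform string with advantage $o(1)$.

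Candidates come from Goldreich's function [Gol00, App13]. Daniely and Vardi [DV21] derive many hardness results for learning from assumptions of this kind, and we follow their general approach.

**Theorem 6.** *Assume that local generators exist and that $\Gamma$ is not tame. Fix $\varepsilon\in(0,1)$ and $b\ge1$. No polynomial-time predictor guarantees, for all $\Gamma$-priors and all sequences,*
$$\mathcal R(S,m)\le K^{1-\varepsilon}(1+\ell(S))^b\qquad\text{for all specialists }(S,m).$$
*This holds even with hard constraints only, $M=2$ and binary outcomes. It also holds for randomized predictors that succeed with probability $1/2$ and receive polynomial-size advice depending on the prior.*

For comparison, ignoring the constraints and using the uniform prior gives regret at most $(K+1)\ln2$.

*Proof.* Choose an integer $s>b/\varepsilon$ and the corresponding generator, and let $T=n^s$. Write its outputs as $Y_1(x),\dots,Y_T(x)\in\{-1,1\}$. Let $\circ$ be the gate of Lemma 5.

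*The prior.* The *literals* are the $x_i$, their negations and the constant $0$. A *feature* of output $j$ is the result of applying $\circ$ to a list of literals of its $k$ input bits. The list has odd length between $3$ and $k+3$, and may contain repetitions and the constant $0$.

The features span all real functions of these $k$ bits. For $\wedge$ they include the indicators of points. For $\vee$ they include the complements of those indicators and the constant $1$. For $\oplus$ they include all parities and the constant $1$. So some feature $\phi_j$ has $\mathbb E[\phi_jY_j]\ne0$ under uniform $x$. This expectation is a multiple of $2^{-k}$, so for a suitable sign $\sigma_j$,

$$\mathbb E[\sigma_j\phi_jY_j]\ge2^{-k}.$$

Create $2n+1$ input tasks, one for each literal. For each $j$, use fresh copies of the gate to compute $\phi_j$ from the input tasks, and call the resulting task $v_j$. The inputs are unconstrained. In particular, opposite literals need not take opposite values.

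There are $K=O(T)$ tasks and exactly $2^{2n+1}$ solutions, each with $\ell=(2n+1)\ln2$. Against these wake sets the supposed regret bound is $O(T^{1-\varepsilon}n^b)=o(T)$.

Two kinds of solution matter. Giving the input tasks the values of the literals at $x$ yields a solution $S^x$, which contains $v_j$ exactly when $\phi_j(x)=1$. Setting all input tasks to $1$ yields a solution $S^*$, which contains every $v_j$ because the lists have odd length.

*The test.* Given $y\in\{-1,1\}^T$, run the predictor with task $v_j$ and outcome $y_j$ in round $j$. Model 1 is a fair coin. Model 2 gives outcome $y$ the probability $(1+\delta\sigma_jy)/2$, where $\delta:=2^{-k-1}$. Compute

$$W:=\prod_{j=1}^T\Bigl(\frac12+\mathrm{Pred}_j(y_j)\Bigr)$$

and accept if $W\ge T$. For uniform $y$, each factor has conditional mean $1$, so the test accepts with probability at most $1/T$.

Now let $y_j=Y_j(x)$ for uniform $x$. The advantage of model 2 over model 1 on $S^x$ is

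$$U:=\sum_j\phi_j(x)\ln(1+\delta\sigma_jy_j).$$

We have $U\le\delta T$ always. Since $\ln(1+u)\ge u-u^2$ for $|u|\le\frac12$, we also have $\mathbb EU\ge\delta^2T$. Hence $U\ge\delta^2T/2$ with probability at least $\delta/2$.

Suppose this happens and the predictor meets its guarantee. Put $g_j:=\ln(2\,\mathrm{Pred}_j(y_j))$. The bounds against $(S^*,1)$ and $(S^x,2)$ give

$$\sum_jg_j\ge-o(T),\qquad\sum_j\phi_j(x)g_j\ge\delta^2T/2-o(T).$$

In particular, $\sum_j|g_j|\ge\delta^2T/3$ for large $n$. By convexity of $\ln\cosh$,

$$\ln W=\sum_j\Bigl(\frac{g_j}2+\ln\cosh\frac{g_j}2\Bigr)\ge T\ln\cosh\frac{\delta^2}6-o(T),$$

so the test accepts for large $n$. It therefore accepts the generator's output with probability at least $\delta/4$, a constant. Hard-wiring the prior, the advice and the best random bits gives polynomial-size circuits that contradict the assumption. ∎

## 5 Discussion

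For jointly satisfiable Boolean constraints on wake sets, Theorems 3 and 6 identify when the regret guarantee of Bayes can be approached efficiently. The positive half is unconditional, and the negative half rests on local generators. In every tractable case, the Markov prior of [KAW12] is enough after the tasks are reordered.

Joint satisfiability cannot be dropped from the positive half. The polynomial $3g+\alpha\beta-2\alpha g-2\beta g$ vanishes when $g=\alpha\wedge\beta$ and is at least $1$ at the other Boolean points. Like every quadratic polynomial, it equals a constant plus the violated weight of some pins and two-literal clauses. Use $K$ times this penalty for each gate in the proof of Theorem 6. The incorrect evaluations then have total unnormalized weight at most $2^Ke^{-K}$, so the correct ones still have $\ell=O(n)$, and the proof goes through.

Three questions remain. We do not know whether the factor $\ln^2K$ can be reduced to a constant, perhaps with a richer prior than a chain. Our order is computed in advance, and it would be useful to maintain it as tasks and constraints arrive. Finally, we constrain each wake set separately. Constraints that couple the wake sets of different models lead to larger domains, where Post's classification is unavailable, and the corresponding dichotomy is open.
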